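# Sampling Without Replacement from Independent Variables: A Bounded-Load Encoding of the Uniform Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration arguments in transductive learning often use the Fisher–Yates shuffle to write a sample drawn without replacement as a function of independent variables. This function has hot spots: at some inputs, a single entry of the sample can be disturbed by every variable. We ask whether hot spots come from the shuffle or from sampling without replacement itself.

We show that they can be avoided, even for a full permutation. For every $n$ there is a function of independent variables whose output is an exactly uniform permutation of $[n]$ and which has two properties at every input. Resampling one variable changes $\mathcal O(1)$ entries. For each entry, the probabilities of being changed, summed over all the variables, add up to $\mathcal O(1)$. The pointwise Efron–Stein variance bound for weighted Hamming-Lipschitz statistics of an independent sample therefore holds, up to an absolute constant, for ordered samples without replacement and for splits into any number of folds. For encodings built from fair coins, the sum above is at least $\frac12\log_2 n$ at some input.

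## 1 Introduction

In transductive learning, a fixed set of $n=m+u$ points is split at random into $m$ training points and $u$ test points. The test indices are dependent. To develop Transductive Local Rademacher Complexity, Yang [1] generates them from the independent draws of the Fisher–Yates shuffle, called RANDPERM after [4], and applies an exponential Efron–Stein inequality [5] to these draws.

This route needs a bound on the upper variance $V_+$ at every input. Lemma B.2 of [1] obtains one by charging each test point to at most two draws. The count fails when a point is carried along a chain of swaps (Proposition 2.2). The revised paper [2] analyzes such chains and loses a logarithmic factor. The later paper [3] removes that factor by giving up independent variables in favor of a log-Sobolev inequality for the swap walk. This leaves a question about the original idea:

*Can an exactly uniform sample without replacement, order included, be generated from independent variables so that resampling disturbs it no more than it disturbs an independent sample?*

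We prove that it can, up to an absolute constant.

### 1.1 Summary of Main Results

The *reach* of an encoding is the largest number of entries that one variable can change. Its *load* is the largest total probability with which the variables, resampled one at a time, change one entry. Both are at most $1$ for an independent sample.

1. For every $n$, the uniform permutation has an encoding with
$$\textsf{Reach}=\mathcal O(1),\qquad \textsf{Load}=\mathcal O(1).\qquad\text{(Theorem 3.1)}$$
The load of RANDPERM is at least $um/n$. Every encoding by fair coins has load at least $\frac12\log_2 n$ (Theorem 3.2).

2. Whenever $f(\pi)-f(\pi')\le\sum_j c_j(\pi)\mathbb I_{\{\pi(j)\ne\pi'(j)\}}$, our encoding satisfies, at every input,
$$V_+(f)\le \mathcal O\Big(\sum_j c_j(\pi)^2\Big).\qquad\text{(Theorem 3.6)}$$
This gives the variance bound sought in [1], a version for ordered samples, and a moment inequality for nonlinear matrix-valued functions of a permutation.

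The construction has three steps. First, a bounded number of rounds of hashing with chaining mixes approximately. Second, for colorings with few colors, one round of swaps cancels the remaining error exactly. The swaps are driven by bits whose long parities are slightly biased. Third, an $n$-cycle that traverses a layered random tree becomes uniform once its layers are placed uniformly, and two uniform long cycles yield a uniform permutation.

**Comparison with earlier work.** Tail bounds for scalar statistics of permutations and splits are known by direct methods [3, 6, 7], and we do not claim them as new. The Fisher–Yates shuffle is also known to give an Efron–Stein inequality in expectation [8, Lemma 2.1]. Our contribution is an encoding for which the variance bound holds pointwise.

In the complexity of sampling, Czumaj [9] generates nearly uniform permutations by switching networks of depth $\mathcal O(\log^2 n)$. By Theorem 3.2, no network of fair switches can match Theorem 3.1. Alekseev et al. [10] prove that computing each entry of a nearly uniform permutation takes $(\log n)^{\Omega(1)}$ adaptive probes to independent cells. Our result shows that this barrier disappears when dependence is measured by resampling. There is no conflict, because one of our entries may depend on many variables, most of which are very unlikely to change it.

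We borrow several classical ideas: the local sampling of parities [11], products of transpositions along a tree [12], the alternation of odd and even levels in a tree traversal [13], and Boccara's theorem on products of long cycles [14].

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, and $S_n$ for the symmetric group. The letter $C$ denotes absolute constants that may change from line to line. Put $W(k)=(n/k)^k$ and $W(0)=1$. Then $W(j+k)\le W(j)W(k)$. On $1\le k\le n/e$ the function $W$ is increasing, $e^k\le W(k)$, and $\binom nk\le W(k)^2$. In this range, factors $C^k$ are absorbed into $W(k)^C$.

The irreducible orthogonal representation of $S_n$ indexed by a partition $\lambda$ is $\mathsf S^\lambda$, and its *level* is $n-\lambda_1$.

## 2 Problem Setup

### 2.1 Basic Definitions

Let $\mathbf d=(d_1,\dots,d_N)$ have independent coordinates. Let $\mathbf d^{(i)}$ be $\mathbf d$ with $d_i$ replaced by an independent copy.

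**Definition 2.1.** An *encoding* is a measurable function $F(\mathbf d)=(F_v(\mathbf d))_v$ with finitely many entries. Put $\Delta_i=\{v: F_v(\mathbf d^{(i)})\ne F_v(\mathbf d)\}$. The *reach* of $F$ is the largest possible value of $|\Delta_i|$ over all $i$. The *load* of $F$ is
$$\sup_{\mathbf d}\ \max_v\ \sum_{i=1}^N\Pr[v\in\Delta_i\mid\mathbf d].$$
An encoding is *stable* if its reach and load are bounded by absolute constants.

The entries of a permutation $\pi$ are $\pi(1),\dots,\pi(n)$. For a real function $f$ of $\mathbf d$, the upper variance is
$$V_+(f)=\sum_i\mathbb E\big[(f(\mathbf d)-f(\mathbf d^{(i)}))_+^2\mid\mathbf d\big].$$

Given a test set of size $u$ and a function $h$ on $[n]$, let $\mathcal U_h$, $\mathcal L_h^{(m)}$ and $\mathcal L_n(h)$ be the averages of $h$ over the test set, the training set and $[n]$. The test–train process of a class $\mathcal H$ is $g=\sup_{h\in\mathcal H}(\mathcal U_h-\mathcal L_h^{(m)})$.

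### 2.2 The Load of RANDPERM

RANDPERM starts from the list $1,\dots,n$. For $i=1,\dots,u$ it exchanges positions $i$ and $d_i$, where $d_i$ is uniform on $\{i,\dots,n\}$. It returns the first $u$ entries.

**Proposition 2.2.** The load of RANDPERM is at least $um/n$. For $\mathcal H=\{\mathbb I_{\{1\}}\}$ there is an input with $g=1/u$ and $V_+(g)\ge n/(um)$.

*Proof.* Take $\mathbf d=(2,3,\dots,u,u)$. The point $1$ occupies position $i$ just before step $i$, and it is returned as the last entry. If any $d_i$ is replaced by a value above $u$, the point $1$ leaves the first $u$ positions for good. Each of these $u$ events has probability at least $m/n$ and lowers $g$ by $n/(um)$. ∎

For $u=m$ this gives $V_+(g)\ge 2/u$, whereas the bound in [1, Lemma B.2] equals $16/u^2$. A pointwise bound of that form needs a different encoding.

## 3 Detailed Technical Results

### 3.1 The Main Theorem

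**Theorem 3.1.** There is an absolute constant $C_0$ such that, for every $n$, the uniform distribution on $S_n$ has an encoding with reach and load at most $C_0$.

Keeping the first $u$ entries encodes an ordered sample. Recording which interval contains $\pi^{-1}(v)$ encodes a split into any number of folds of any sizes. Neither operation increases reach or load. The constant produced by our proof is very large, so the theorem is not a practical shuffling method.

Variables with rare values are necessary.

**Theorem 3.2.** Suppose that every $d_i$ is discrete, with all atoms of mass at least $\theta\in(0,1)$. Then every encoding of the uniform permutation has load at least $(1-\theta)\log n/\log(1/\theta)$.

### 3.2 Approximate Mixing by Star Permutations

Let $P$ and $P'$ be disjoint nonempty sets of *leaves* and *centers*. Each leaf has one variable, consisting of a uniform center and an independent uniform label in $[0,1]$. A center $b$ and the leaves $a_1,\dots,a_j$ that chose it, listed by label with ties broken by index, form the cycle $(b\,a_1\cdots a_j)$. The product $\varsigma$ of these cycles is the *star permutation* from $P$ to $P'$. It moves every leaf, and its law is invariant under conjugation by permutations that preserve $P$ and $P'$.

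Resampling a leaf changes $\varsigma$ only at that leaf and at its old and new predecessors. The value $\varsigma(v)$ changes only if $v$ or $\varsigma(v)$ is resampled, or if the resampled leaf lands in the cycle of $v$. Hence
$$\text{reach}\le3,\qquad\text{load}\le 2+|P|/|P'|.\tag{1}$$

**Proposition 3.3.** There is an absolute $\epsilon\in(0,1/100)$ with the following property. Let $n\ge1/\epsilon$, and divide $[n]$ into four *cells* whose sizes differ by at most one. There is a stable permutation $\sigma$, whose law is invariant under conjugation by cell-preserving permutations, such that
$$\|\mathbb E\,\mathsf S^\lambda(\sigma)\|_{\rm op}\le W(k)^{-1/8}\quad\text{for every }\lambda\text{ of level }k\text{ with }1\le k\le\epsilon n.$$

### 3.3 Exact Sampling with Few Colors

Consider signs $y_{t,i}$, indexed by a *lane* $t\in[Q]$ and a position $i\in[\ell]$. A *pattern* is a vector $\alpha$ of $Q$ nonnegative integers whose sum $k=|\alpha|$ lies in $[\ell]$. Let $t_1\le\dots\le t_k$ list each $t$ exactly $\alpha_t$ times, and put $y_\alpha=\prod_{s\le k}y_{t_s,s}$.

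**Lemma 3.4.** Let real numbers $\eta_\alpha$ satisfy $\sum_\alpha|\eta_\alpha|(|\alpha|+2)^{2Q^2}\le1$. Then the law with density $1+\sum_\alpha\eta_\alpha y_\alpha$ relative to independent fair signs has an encoding with reach at most $3$ and load at most $6$.

Describe a partition of $[n]$ by a coloring $x^0:[n]\to[q]$. A random permutation $\sigma$ *scatters* the partition if $x^0\circ\sigma^{-1}$ is uniform among colorings with the same class sizes. Equivalently, $\sigma\tau$ is uniform on $S_n$ when $\tau$ is an independent uniform class-preserving permutation.

**Theorem 3.5.** Let a partition of $[n]$ have class sizes $n_1\ge\dots\ge n_q$ with
$$n-n_1\le\epsilon n,\qquad\sum_c\sqrt{n_c}\le2\sqrt n,\qquad q\le(\log n)^{1/8}.\tag{2}$$
Then some stable permutation scatters it.

### 3.4 From Few Colors to a Full Permutation

Fix the integer $M=1+\lceil1/\epsilon\rceil$. Divide $[n]$ into layers $L_0,\dots,L_J$, with $|L_j|=M^j$ for $j<J$ and $M^J\le|L_J|<M^J+M^{J+1}$. For large $n$, the following algorithm is the encoding of Theorem 3.1.

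**Algorithm 1.** All random ingredients are independent.

1. Draw a star permutation $\varsigma_j$ from $L_j$ to $L_{j-1}$ for each $j\ge1$. Put $\gamma=\prod_{j\text{ odd}}\varsigma_j\prod_{j\text{ even}}\varsigma_j$.
2. Draw a permutation $\sigma$ that scatters the layers, using at most $17$ rounds of Theorem 3.5. Put $\gamma_1=\sigma\gamma\sigma^{-1}$.
3. Repeat steps 1–2 on $[n-1]$. Conjugate the result by the transposition $(n\ U)$, with $U$ uniform on $[n]$, to get $\gamma_2$.
4. Return $\pi=\gamma_1\gamma_2\beta$, where $\beta$ is uniform on $\{\mathrm{id},(1\,2)\}$.

### 3.5 Application to Transductive Learning

Let $\pi$ be encoded as in Theorem 3.1, and write $\Delta(\pi,\pi')=\{j:\pi(j)\ne\pi'(j)\}$.

**Theorem 3.6.** Suppose that $f(\pi)-f(\pi')\le\sum_{j\in\Delta(\pi,\pi')}c_j(\pi)$ for all $\pi,\pi'$, where $c_j\ge0$. Then $V_+(f)\le C_0^2\sum_jc_j(\pi)^2$ at every input.

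Bounded load is necessary for this conclusion, as $f=\mathbb I_{\{\pi(j)=v\}}$ shows. The load controls how often each entry changes, and not how often each particular move occurs. We therefore claim no pointwise comparison with the transposition walk for arbitrary $f$.

**Corollary 3.7.** Let all functions below take values in $[0,H_0]$.

(a) For a class $\mathcal H$ on $[u]\times[n]$, the statistic $f=\sup_{h\in\mathcal H}\sum_{j\le u}h(j,\pi(j))$ of the ordered sample satisfies $V_+(f)\le C_0^2H_0f$.

(b) For the test set $\pi([u])$ and a class $\mathcal H$ on $[n]$ with $\sup_h\mathcal L_n(h)\le r$,
$$V_+(g)\le\frac{C_0^2H_0}{u}\Big(\frac nm\,g+\frac{n^2}{m^2}\,r\Big).$$

When $m/n$ is bounded below, as assumed in [1], part (b) is the inequality of [1, Lemma B.2] up to constants.

### 3.6 Application to Matrix-Valued Statistics

Inequalities for product measures can now be applied without reopening their proofs. Here is an example.

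**Corollary 3.8.** Let $\mathbf H(\pi)$ and $\mathbf A_j(\pi)$ be Hermitian matrices such that, for all $\pi,\pi'$ and $\Delta=\Delta(\pi,\pi')$,
$$(\mathbf H(\pi)-\mathbf H(\pi'))^2\preceq|\Delta|\sum_{j\in\Delta}\mathbf A_j(\pi)^2.$$
Then, for uniform $\pi$ and every integer $p\ge1$,
$$\mathbb E\operatorname{tr}(\mathbf H-\mathbb E\mathbf H)^{2p}\le(2C_0^2p)^p\ \mathbb E\operatorname{tr}\Big(\sum_j\mathbf A_j^2\Big)^p.$$

Section A collects the tools, and Section B contains the proofs.

## A Mathematical Tools

We use standard facts about $S_n$ from [15, Chapter 7]. Let $\Omega$ be the set of colorings of $n$ sites with prescribed class sizes, the largest being $n_1$. Give $\Omega$ the uniform probability measure, and let $S_n$ act by $(\sigma f)(x)=f(x\circ\sigma)$. A function has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ sites.

**(A1)** By Young's rule, $\mathsf S^\lambda$ has a nonzero vector fixed by $S_{n-k}$ exactly when its level is at most $k$. So the functions of degree at most $k$ form the sum of the isotypic components of $L^2(\Omega)$ of level at most $k$. Only levels up to $n-n_1$ occur.

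Let $V_k$ be the space of functions on $[n]^k$ that vanish off the injective tuples and sum to zero in each coordinate. Every $\mathsf S^\lambda$ of level $k$ embeds in $V_k$, because it occurs among functions of injective $k$-tuples but not of injective $(k-1)$-tuples.

**(A2)** By transitivity, the reproducing kernel of an invariant subspace $\mathcal V\subseteq L^2(\Omega)$ has constant diagonal $\dim\mathcal V$. So the projection of $|\Omega|\mathbb I_{\{x\}}$ onto $\mathcal V$ has norm $\sqrt{\dim\mathcal V}$, and $\|f\|_\infty\le\sqrt{\dim\mathcal V}\,\|f\|_2$ for $f\in\mathcal V$.

**Lemma A.1.** Let $2k\le n$, and let $\tau_1,\dots,\tau_k$ be uniformly random disjoint transpositions. On each $\mathsf S^\lambda$ of level $k$, the operator $Z_k=\mathbb E\prod_s\frac{1-\tau_s}2$ is a scalar that is at least $\binom nk^{-1}$.

*Proof.* The operator is central. By Frobenius reciprocity, its trace is the coefficient of the Schur function $s_\lambda$ in $e_2^ke_1^{n-2k}$. By Pieri's rule, this counts the ways to build $\lambda$ by adding $k$ vertical strips of size two and then single boxes.

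Write $\lambda=(n-k,\bar\lambda)$. Each standard tableau of $\bar\lambda$ gives one such way: at step $s$ add box $s$ of the first row and the box of $\bar\lambda$ labeled $s$, and afterwards complete the first row. So the trace is at least $\dim\mathsf S^{\bar\lambda}$. Counting tableaux also gives $\dim\mathsf S^\lambda\le\binom nk\dim\mathsf S^{\bar\lambda}$. ∎

**Theorem A.2** (Boccara [14]). For $n\ge3$, the product of a uniform $n$-cycle and an independent uniform $(n-1)$-cycle in $S_n$ is uniform on the odd permutations.

Indeed, by the Murnaghan–Nakayama rule, only the trivial and sign characters are nonzero on both classes.

**Theorem A.3** (Paulin, Mackey and Tropp [16]). Let $\mathbf H(\mathbf d)$ be a bounded Hermitian matrix function, and let $\mathbf V=\frac12\sum_i\mathbb E[(\mathbf H(\mathbf d)-\mathbf H(\mathbf d^{(i)}))^2\mid\mathbf d]$. For every integer $p\ge1$,
$$\mathbb E\operatorname{tr}(\mathbf H-\mathbb E\mathbf H)^{2p}\le(4p-2)^p\,\mathbb E\operatorname{tr}\mathbf V^p.$$

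## B Proofs

### B.1 Composition of Encodings

**Lemma B.1.** Inverting an encoded permutation preserves reach and load. Both are subadditive under composition, even when the factors share variables. For permutations acting on disjoint fixed sets and using separate variables, both are bounded by the maximum over the factors.

*Proof.* Fix the input. The entry $\sigma^{-1}(v)$ changes exactly when $\sigma$ changes at the current point $\sigma^{-1}(v)$. The entry $\sigma\tau(v)$ changes only if $\tau$ changes at $v$, or $\sigma$ changes at the current point $\tau(v)$. The last claim is immediate. ∎

### B.2 Approximate Mixing

**Proof of Proposition 3.3.** Label the four cells by pairs of signs. This defines $\phi_1,\phi_2:[n]\to\{\pm1\}$, each of which splits $[n]$ into halves of size at least $n/2-1$. For $r=1,2$, let $\sigma_r$ be the product of two independent star permutations between the halves of $\phi_r$, one in each direction. Take $\sigma=\sigma_2\sigma_1$ with independent factors. It is stable by (1) and Lemma B.1, and it has the required invariance. Put $\delta=k/n$.

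*Step 1: few points return.* We claim that, for every $k$-set $A$,
$$\Pr[|A\cap\sigma_rA|\ge j]\le C^k\delta^{j/4}.\tag{3}$$
For one of the star permutations $\varsigma$ and a fixed set $Z$ with $|Z|\le2k$, let $N_\varsigma(Z)$ count the $v\in Z$ with $v\ne\varsigma(v)\in Z$. Reveal the centers chosen by the leaves in $Z$ one at a time. Call a leaf a *hit* if its center lies in $Z$ or has already been revealed. Each leaf is a hit with conditional probability at most $5\delta$.

A cycle containing $s\ge2$ points of $Z$ has $s-1$ hits and contributes at most $s\le2(s-1)$ to $N_\varsigma(Z)$. Other cycles contribute nothing. Thus $\Pr[N_\varsigma(Z)\ge j]\le4^k(5\delta)^{j/2}$.

Write $\sigma_r=\varsigma\varsigma'$. Suppose $v$ and $\sigma_r(v)$ lie in $A$, and put $w=\varsigma'(v)$. If $\varsigma(w)\ne w$, then $w$ is counted by $N_\varsigma(A\cup\varsigma'A)$. Otherwise $w$ is a center of $\varsigma$ and hence a leaf of $\varsigma'$. Then $w\ne v$, and $v$ is counted by $N_{\varsigma'}(A)$. Conditioning on $\varsigma'$ for the first count proves (3).

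*Step 2: expanding the kernel.* Let $T_r$ be the expected action of $\sigma_r$ on functions of injective $k$-tuples, with the counting norm. Let $T$ be $T_r$ or its adjoint. Its kernel $T(a,b)$ is the transition probability of $\sigma_r^{-1}$ or $\sigma_r$, and (3) holds for both.

By conjugation invariance, $T(a,b)$ depends only on the sign vectors $\kappa=\phi_r(a)$ and $\kappa'=\phi_r(b)$, and on the matching $\rho(a,b)=\{(i,i'):a_i=b_{i'}\}$. Fix $\kappa,\kappa'$, and call this value $t(\rho)$, where $\rho$ ranges over matchings compatible with the signs. For a given $a$, at least $(n/4)^{k-|\rho|}$ tuples $b$ realize $(\kappa',\rho)$. So (3) gives
$$\sum_{|\rho|=j}t(\rho)\,n^{k-j}\le C^k\delta^{j/4}.$$
Put $c(\rho)=\sum_{\rho'\subseteq\rho}(-1)^{|\rho\setminus\rho'|}t(\rho')$, so that $t(\rho)=\sum_{\rho'\subseteq\rho}c(\rho')$. A matching has at most $2^kk^l$ extensions by $l$ pairs. Therefore
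$$\sum_{|\rho|=j}|c(\rho)|\,n^{k-j}\le C^k\sum_{j'\le j}\delta^{j'/4}\delta^{j-j'}\le C^k\delta^{j/4}.$$

Let $\|f\|=1$. On injective tuples, $Tf(a)$ is the sum over $\kappa,\kappa',\rho$ of the terms
$$c(\rho)\,\mathbb I_{\{\phi_r(a)=\kappa\}}\sum_{b:\ \phi_r(b)=\kappa',\ \rho\subseteq\rho(a,b)}f(b).$$
If $S\subseteq[k]$ is the set of first coordinates of $\rho$, this term has the form
$$w(a_S)\prod_{i\notin S}\mathbb I_{\{\phi_r(a_i)=\kappa_i\}}.\tag{4}$$
Regard $w$ as a function on $[n]^k$. Cauchy–Schwarz gives $\|w\|\le|c(\rho)|n^{k-|S|}$, and hence
$$\sum_{\text{terms}}\delta^{-|S|/4}\|w\|\le C^k.\tag{5}$$

*Step 3: cancellation between the two splittings.* Take unit vectors $f,f'\in V_k$, and consider $\langle T_2^*f',T_1f\rangle$. Expand $T_2^*f'$ as in (4). Since $T_1f\in V_k$, replacing each factor $\mathbb I_{\{\phi_2(a_i)=\kappa_i\}}$ by $\kappa_i\phi_2(a_i)/2$ leaves the inner product unchanged. After this replacement, expand $T_1f$ as well.

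Consider a pair of terms $(w,S)$ and $(w',S')$. Put $E=[k]\setminus(S\cup S')$, and fix the coordinates outside $E$. Up to a factor of modulus at most one, the sum over $a_E$ is a product of two quantities $j!\,e_j(x)$, one for each half of $\phi_1$. Here $e_j$ is the elementary symmetric polynomial, and the two values of $j$ add up to $|E|$. The vector $x$ lists the values of $\phi_2$ on the unused points of that half, so $|\sum_ix_i|\le k+1$.

On the circle $|z|=\sqrt\delta$,
$$\Big|\prod_i(1+zx_i)\Big|\le\exp\Big(\operatorname{Re}z\sum_ix_i+\frac{n\delta}2\Big)\le C^k.$$
Cauchy's estimate gives $j!\,|e_j(x)|\le k^jC^k\delta^{-j/2}=C^kn^j\delta^{j/2}$. Summing over the remaining coordinates by Cauchy–Schwarz, the pair contributes at most $C^k\delta^{|E|/2}\|w\|\|w'\|$.

Since $|S|+|S'|+|E|\ge k$, inequality (5) shows that $T_2T_1$ has norm at most $C^k\delta^{k/4}$ on $V_k$. For a small absolute $\epsilon$ this is at most $\delta^{k/8}=W(k)^{-1/8}$. Now apply (A1). ∎

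### B.3 Biasing Long Parities

**Proof of Lemma 3.4.** Let $r(\alpha)$ be the number of nonzero entries of $\alpha$. The formula $\mu(\alpha)=\prod_t\frac1{(\alpha_t+1)(\alpha_t+2)}$ defines a probability law on vectors of $Q$ nonnegative integers. We use the following independent variables:

- fair signs $s_{t,i}$, for $t\in[Q]$ and $0\le i\le\ell$;
- one *guess* with law $\mu$ for each lane;
- a *selector*, equal to the pattern $\alpha$ with probability $|\eta_\alpha|\mu(\alpha)^{-r(\alpha)}$, and otherwise empty;
- fair signs $z_{\alpha,1},\dots,z_{\alpha,r(\alpha)}$ for each pattern $\alpha$.

The selector exists by the hypothesis, since $\mu(\alpha)\ge(|\alpha|+2)^{-2Q}$. Put $z_{\alpha,0}=1$. If the selector equals $\alpha$, use $\operatorname{sgn}\eta_\alpha$ in place of $z_{\alpha,r(\alpha)}$.

Set $y_{t,i}=s_{t,i-1}s_{t,i}$, with at most one exception in each lane. Suppose lane $t$ guesses a pattern $\alpha$ whose $j$-th nonzero entry is $\alpha_t$. The signs of lane $t$ that occur in $y_\alpha$ then occupy an interval $[a,b]$, and we set
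$$y_{t,a}=s_{t,a}\,s_{t,b}\,z_{\alpha,j-1}\,z_{\alpha,j}.$$
Given everything except the $s_{t,i}$, the lanes are independent. Each is uniform, subject in the exceptional case to $\prod_{i=a}^by_{t,i}=z_{\alpha,j-1}z_{\alpha,j}$.

Now condition only on the guesses and the selector. The prescribed products are independent fair signs, unless the selector equals some $\alpha$ and all $r(\alpha)$ lanes in its support guess $\alpha$. That event has probability $|\eta_\alpha|$. On it, the products are uniform subject to the single constraint $y_\alpha=\operatorname{sgn}\eta_\alpha$, so $y$ has density $1+(\operatorname{sgn}\eta_\alpha)y_\alpha$. These events are disjoint, and averaging gives the required law.

At any input, $y_{t,i}$ is determined by one guess, the selector and at most four signs. So the load is at most $6$. A sign $s_{t,i}$ changes at most three outputs, and any other variable changes at most two. ∎

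### B.4 Exact Sampling with Few Colors

Assume (2), and put $\ell=n-n_1$. The case $\ell=0$ is trivial, so assume $\ell\ge1$. Then $n\ge1/\epsilon$.

**Lemma B.2.** Let a partition of $[n]$ have class sizes $N_a$ with $\sum_a\sqrt{N_a}\le4\sqrt n$, and let $1\le k\le2\ell$. Call a word $(a_1,\dots,a_k)$ *feasible* if each letter $a$ occurs at most $N_a$ times. There are at most $W(k)^C$ feasible words. Each is the word of classes of a uniform injective $k$-tuple with probability at least $W(k)^{-C}$.

*Proof.* A feasible word has $\sum_sN_{a_s}^{-1/2}\le4\sqrt n$. The arithmetic–geometric mean inequality gives $1\le(4\sqrt n/k)^k\prod_s\sqrt{N_{a_s}}$. Summing over words bounds their number by $16^kW(k)$.

A feasible word with letter counts $k_a$ has probability at least $\binom nk^{-1}\prod_ak_a!/k!$. The number $k!/\prod_ak_a!$ counts its rearrangements, which are all feasible. ∎

For a pair of colors $e=\{c<c'\}$, let $\psi_e(c,c')=1$ and $\psi_e(c',c)=-1$, with $\psi_e=0$ elsewhere. A *form of order $k$* is a function
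$$\psi_{\mathbf v,\mathbf e}(x)=\prod_{s\le k}\psi_{e_s}(x_{v_s},x_{v_s'}),$$
where the $2k$ sites are distinct. The form of order zero is the constant $1$. Forms of order above $\ell$ vanish on $\Omega$, because each pair must contain a color other than $1$.

**Lemma B.3.** Let $\Omega'$ be the set of colorings of $n'\ge n/2$ of the sites with prescribed class sizes $n_c'\le n_c$. Let $f$ on $\Omega'$ have degree at most $j$, where $1\le j\le\ell$. Then $f$ is a linear combination of forms of order at most $j$, whose coefficients have absolute sum at most $W(j)^C\|f\|_\infty$. If $f$ has mean zero, order zero is not needed.

*Proof.* Let $f_k$ be the component of $f$ of level $k$, where $1\le k\le j$. By Lemma A.1, $f_k=Z_k\tilde f$ for some $\tilde f$ of level $k$ with $\|\tilde f\|_2\le\binom nk\|f\|_\infty$. By Lemma B.2, the functions of degree at most $k$ form a space of dimension at most $\binom nkW(k)^C$. So (A2) gives $\|\tilde f\|_\infty\le W(k)^C\|f\|_\infty$.

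The operator $\prod_{s\le k}\frac{1-\tau_s}2$ kills a function of $k$ sites unless those sites meet each of the $k$ transposed pairs. Hence $\prod_s\frac{1-\tau_s}2\tilde f$ depends only on these pairs, and it is antisymmetric in each. It is therefore a combination of the forms on these pairs, with coefficients bounded by $\|\tilde f\|_\infty$. By Lemma B.2, at most $W(k)^C$ of these forms are nonzero. Average over the $\tau_s$, sum over $k$, and add the mean of $f$. ∎

**Proof of Theorem 3.5.** Call the nonempty intersections of color classes with the four cells *blocks*. There are at most $4q$ blocks, and their sizes satisfy the hypothesis of Lemma B.2. Let $\Gamma$ be the group of block-preserving permutations.

*Step 1: an approximate sample.* Let $\sigma$ be the product of $\nu$ independent copies of the permutation in Proposition 3.3. Let $p$ be the density of $X=x^0\circ\sigma^{-1}$ on $\Omega$. It is $\Gamma$-invariant, because $\Gamma$ fixes $x^0$ and preserves the cells.

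Decompose $p=1+\sum_{j=1}^\ell p_j$ by level. By Proposition 3.3, (A2) and the dimension bound above, $\|p_j\|_\infty\le W(j)^{C-\nu/8}$. So for any absolute constant $B$, to be fixed in Step 4, a bounded $\nu$ gives
$$\|p_j\|_\infty\le W(j)^{-B},\qquad1\le j\le\ell.\tag{6}$$

*Step 2: a round of swaps.* Take $\ell$ new variables, called *slots*, each a uniform ordered pair of distinct sites. A slot is *isolated* if it is disjoint from all other slots.

Suppose slot $i$ is an isolated pair $(v,v')$ with $X_v\ne X_{v'}$. Its *type* $t$ consists of the block of $v$, the block of $v'$, and the set $e=\{X_v,X_{v'}\}$. The number $Q$ of types is at most $8q^4$, so $Q^2\le64\log n$. Draw $y$ independently from Lemma 3.4, with one lane for each type and with $\eta$ still to be chosen. For each such slot, exchange the two colors if necessary so that afterwards $\psi_e$ equals $y_{t,i}$ on $(v,v')$.

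Let $\omega$ be the product of the exchanges made, and let $X'=x^0\circ(\omega\sigma)^{-1}$. We check that $\omega$ is stable.

The *status* of a site $v$ is the index and value of the isolated slot containing it, or "none". Resampling a slot changes at most eight statuses. These are at its old and new sites, and at one further partner for each of them. The status of $v$ can change only in the following ways.

- The resampled slot lands on $v$, or on the partner of $v$ when $v$ lies in exactly one slot. These probabilities sum to at most $4\ell/n\le1$.
- The site $v$ lies in exactly two slots, and one of them is resampled.
- The site $v$ lies in exactly one slot. Either that slot is resampled, or the partner of $v$ lies in exactly one other slot and that one is resampled.

So the statuses have load at most $3$. If the status of $v$ is unchanged, $\omega(v)$ can change only through two entries of $X$ or the one sign of $y$ currently in use. Conversely, each entry of $X$ or $y$ affects at most two entries of $\omega$. Thus $\omega$ is stable, and so is $\omega\sigma$.

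*Step 3: the law of $X'$.* Let $\mathsf A$ average a function over the group generated by the transpositions of the isolated slots. Consider a pattern $\alpha$ with $|\alpha|=k$ and types $t_1\le\dots\le t_k$. Call it *admissible* if its word of $2k$ blocks is feasible, and put $\eta_\alpha=0$ otherwise.

Let $E_\alpha$ be the event that slots $1,\dots,k$ are isolated and lie in the blocks prescribed by $t_1,\dots,t_k$. Let $\mathbf v$ be their sites, and let $\mathbf e$ be the color pairs prescribed by these types.

Fix the slots and let $y$ be uniform. The event $X'=x$ requires $X$ to lie in the orbit of $x$. It also prescribes one sign for each isolated slot on which $x$ has two colors. So its probability is $\mathsf Ap(x)/|\Omega|$, and on it $y_\alpha$ has conditional mean $\mathbb I_{E_\alpha}\psi_{\mathbf v,\mathbf e}(x)$. Under the biased law of $y$, the density of $X'$ is therefore exactly
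$$R_0+\sum_\alpha\eta_\alpha\Pr[E_\alpha]\,R_\alpha,\qquad R_0=\mathbb E[\mathsf Ap],\quad R_\alpha=\mathbb E[\psi_{\mathbf v,\mathbf e}\cdot\mathsf Ap\mid E_\alpha].\tag{7}$$
The functions $R_0$ and $R_\alpha$ are $\Gamma$-invariant.

The first $k$ slots are isolated with probability at least $(1-4k/n)^\ell\ge e^{-k}$. Given this, their sites form a uniform injective tuple. So Lemma B.2 gives $\Pr[E_\alpha]\ge W(k)^{-C}$. Also $\log n\log(k+2)\le Ck\log(n/k)$, as one sees separately for $k\le\sqrt n$ and $k>\sqrt n$. Hence there is an absolute constant $K$, independent of $B$, with
$$(k+2)^{2Q^2}/\Pr[E_\alpha]\le W(k)^K.\tag{8}$$

*Step 4: solving for the biases.* For admissible $\alpha$, put $\Phi_\alpha=\mathbb E[\psi_{\mathbf v,\mathbf e}\mid E_\alpha]$. The $\Gamma$-average of any form of order $k\in[\ell]$ is some $\Phi_\alpha$ with $|\alpha|=k$, as one sees by sorting its pairs by type. We have
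$$R_\alpha=\Phi_\alpha+\sum_{j=1}^\ell\mathbb E[\psi_{\mathbf v,\mathbf e}\cdot\mathsf Ap_j\mid E_\alpha].$$

Fix slots in $E_\alpha$ for which $\psi_{\mathbf v,\mathbf e}\not\equiv0$. The function $\mathsf Ap_j$ has degree at most $j$, is bounded by $W(j)^{-B}$, and is symmetric in each pair of $\mathbf v$. On the support of $\psi_{\mathbf v,\mathbf e}$, it therefore equals a function of the other $n-2k$ sites, obtained by fixing the colors of each pair in increasing order. That function also has degree at most $j$.

Expand it by Lemma B.3, and multiply by $\psi_{\mathbf v,\mathbf e}$. This writes $\psi_{\mathbf v,\mathbf e}\cdot\mathsf Ap_j$ as a combination of forms of orders between $k$ and $\min(k+j,\ell)$. The coefficients have absolute sum at most $W(j)^{C_1-B}$, where $C_1$ is the constant of Lemma B.3.

Average over the slots and over $\Gamma$, and take $B=K+C_1+2$. Since $W$ is increasing and submultiplicative, we obtain $R_\alpha=\Phi_\alpha+\sum_{\alpha'}\mathcal E_{\alpha'\alpha}\Phi_{\alpha'}$ with
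$$\sum_{\alpha'}|\mathcal E_{\alpha'\alpha}|\,W(|\alpha'|)^K\le W(k)^K\sum_{j=1}^\ell W(j)^{-2}\le\tfrac12W(k)^K.$$
Thus the matrix $\mathcal E$ has operator norm at most $\frac12$ for the norm $\|\zeta\|=\sum_\alpha|\zeta_\alpha|W(|\alpha|)^K$. Each $\mathsf Ap_j$ has mean zero, so the same argument gives $R_0=1+\sum_\alpha\zeta^0_\alpha\Phi_\alpha$ with $\|\zeta^0\|\le\frac12$.

Set $\zeta=-(I+\mathcal E)^{-1}\zeta^0$, so that $\|\zeta\|\le1$. Put $\eta_\alpha=\zeta_\alpha/\Pr[E_\alpha]$. By (8), these numbers satisfy the hypothesis of Lemma 3.4. The density (7) equals
$$1+\sum_\alpha\big(\zeta^0+(I+\mathcal E)\zeta\big)_\alpha\Phi_\alpha=1.$$
So $\omega\sigma$ scatters the partition. ∎

### B.5 The Full Permutation

**Proof of Theorem 3.1.** On a set of bounded size, a single variable holding a uniform permutation is stable. So we may assume that $n$ is large.

*Scattering the layers.* Suppose one permutation scatters a partition, and independent permutations of its classes scatter a refinement inside each class. Then their composition scatters the refinement. This is immediate from the second description of scattering. By Lemma B.1, it suffices to reach the partition into layers by a bounded number of refinements, each stable inside every class.

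Split any run of consecutive layers into subruns. All layers below $L_j$ together have fewer than $M^j/(M-1)$ points. So the first two conditions in (2) hold, with $n$ replaced by the number of points in the run. Only the number of subruns needs checking.

First split the layer indices into $\{0\}$ and the dyadic runs $[2^i,2^{i+1})$. There are $\mathcal O(\log\log n)$ classes, so Theorem 3.5 applies. Runs with $i<8$ have bounded size and can be permuted uniformly by one variable each.

For $i\ge8$, every subrun of the $i$-th run has $n'\ge M^{2^i}$ points, so $(\log n')^{1/8}\ge2^{i/8}$. We may therefore split each current subrun into at most $2^{\lfloor i/8\rfloor}$ subruns of nearly equal length. Since $16\lfloor i/8\rfloor\ge i$, sixteen rounds leave single layers. This gives the stable $\sigma$ in step 2 of Algorithm 1.

*The long cycle.* The star permutations with odd index act on disjoint sets, as do those with even index. Also $|L_j|/|L_{j-1}|\le M+M^2$. So $\gamma$ is stable by (1) and Lemma B.1.

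Joining each leaf to its center gives a spanning tree rooted at the single point of $L_0$. Since $(b\,a_1\cdots a_j)=(b\,a_j)\cdots(b\,a_1)$, the permutation $\gamma$ is a product of the $n-1$ edge transpositions of this tree, each used once. Every factor merges two cycles, so $\gamma$ is an $n$-cycle.

The law of $\gamma$ is invariant under conjugation by an independent uniform layer-preserving permutation $\tau$. So $\gamma_1$ has the law of $(\sigma\tau)\gamma(\sigma\tau)^{-1}$. Since $\sigma\tau$ is uniform and independent of $\gamma$, the cycle $\gamma_1$ is a uniform $n$-cycle.

*Conclusion.* Likewise $\gamma_2$ is a uniform $(n-1)$-cycle in $S_n$. By Theorem A.2, $\gamma_1\gamma_2\beta$ is uniform on $S_n$. The permutations $(n\ U)$ and $\beta$ each have reach at most $3$ and load at most $1$. So $\pi$ is a product of a bounded number of stable permutations, and Lemma B.1 finishes the proof. ∎

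**Proof of Theorem 3.2.** Let $A=\{\pi(1)=1\}$, and let $a_i$ be the conditional probability of $A$ given all variables except $d_i$. Subadditivity of entropy [17, Theorem 4.10], applied to $\mathbb I_A$, gives
$$\log n\le\sum_i\mathbb E[\log(1/a_i)\mid A].$$
On $A$ we have $a_i\ge\theta$. By convexity, $\log(1/a_i)\le(1-a_i)\log(1/\theta)/(1-\theta)$ there. On $A$, the sum $\sum_i(1-a_i)$ is at most the load. ∎

### B.6 Applications

**Proof of Theorem 3.6.** By Cauchy–Schwarz and the bound on the reach,
$$(f(\mathbf d)-f(\mathbf d^{(i)}))_+^2\le C_0\sum_jc_j(\pi)^2\,\mathbb I_{\{j\in\Delta_i\}}.$$
Take conditional expectations, sum over $i$, and use the bound on the load. ∎

**Proof of Corollary 3.7.** Replace $\mathcal H$ by its closure, and let $h$ attain the supremum at $\pi$.

For (a), take $c_j=h(j,\pi(j))$ for $j\le u$, and $c_j=0$ otherwise. These weights satisfy the hypothesis of Theorem 3.6 because $h\ge0$. Moreover $\sum_jc_j^2\le H_0f$.

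For (b), use $\mathcal U_h-\mathcal L_h^{(m)}=\frac nm(\mathcal U_h-\mathcal L_n(h))$, and take $c_j=\frac n{um}h(\pi(j))$ for $j\le u$. Then
$$\sum_jc_j^2\le\frac{n^2H_0}{um^2}\,\mathcal U_h\le\frac{n^2H_0}{um^2}\Big(r+\frac mn\,g\Big).\qquad∎$$

**Proof of Corollary 3.8.** The computation for Theorem 3.6, carried out in the semidefinite order, gives $\mathbf V\preceq\frac12C_0^2\sum_j\mathbf A_j(\pi)^2$. Apply Theorem A.3 and the monotonicity of $\operatorname{tr}\mathbf V^p$ on positive semidefinite matrices. ∎
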